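# On Positive Memoryless Channels, an Unknown Asynchronism Level Costs at Most a Factor 4/3 in Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study asynchronous communication when the transmitter does not know the asynchronism level. The channel is discrete and memoryless with positive transition probabilities, codewords may be arbitrarily long, and delay is the expected reaction delay of the worst message, in the limit of large messages. We determine which delays one codebook can achieve at all levels simultaneously. The best codebook stays within a factor $4/3$ of the optimum for each level, and the best training-based scheme within a factor $(3+\sqrt5)/2$. Both constants are sharp over this class of channels. For receivers that keep negligible memory until they detect the transmission, training is optimal when the level is known. When it is unknown, training loses exactly a factor $2$, and an i.i.d. code loses less unless the noise has the capacity-achieving output distribution.

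## I. Model and Review of Earlier Results

Chandar, Tchamkerten, and Wornell [1] showed that a sync preamble followed by data is a suboptimal design at high rate. They assume that both ends know the asynchronism level $A$. This level, however, measures the uncertainty of a particular receiver, and a beacon may be heard by receivers with very different uncertainties. We ask what it should send, and how well training does in that case.

The channel is that of [1], [2]. It has finite alphabets $\mathcal X,\mathcal Y$, rows $Q_x=Q(\cdot|x)$, and a no-input symbol $\star\in\mathcal X$. Throughout, **$Q(y|x)>0$ for all $x,y$, and the capacity $C$ is positive.** Logarithms are natural.

One of $M$ messages starts being sent at a time $\nu$ uniform on $\{1,\dots,A\}$. Earlier outputs are i.i.d. $Q_\star$. As in [1], the codeword does not depend on $\nu$. Since the transmitter cannot tell how long a receiver needs, we let codewords be infinite sequences $c_1(m)c_2(m)\cdots$. The receiver knows $A$. It stops at a stopping time $\tau$ and declares a message $\phi$. We write $\mathbb P_m$ for the law given message $m$, averaged over $\nu$, and $\mathbb P_\star$ for pure noise.

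Let $D_\circ=\max_xD(Q_x\|Q_\star)$, attained at $x_\circ$. This is the synchronization threshold of [2]. We measure time in units of $n$ and index levels by $a\ge0$, where
$$n=\frac{\ln M}{C},\qquad A=\lceil e^{aD_\circ n}\rceil .$$

**Definition 1 (Delay profile).** A *scheme* consists of one codebook for each $M$ and one decoder for each pair $(M,a)$. It achieves the profile $T:[0,\infty)\to[0,\infty]$ if, for every $a$ with $T(a)<\infty$, as $M\to\infty$,
$$\max_m\mathbb P_m(\phi\ne m)\to0,\qquad \limsup\frac1n\max_m\mathbb E_m(\tau-\nu)^+\le T(a).$$

Taking the maximum over messages follows [3]. A transmitter that knows the level corresponds to a profile that is finite at a single point.

For an input distribution $P$ with output distribution $PQ$, put
$$u(P)=\frac{I(P,Q)}{C},\qquad v(P)=\frac{D(PQ\|Q_\star)}{D_\circ}.$$
These are the speeds at which $P$ delivers information and evidence against noise. They satisfy
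$$\bar D(P)\triangleq\sum_xP(x)D(Q_x\|Q_\star)=Cu(P)+D_\circ v(P).\tag{1}$$
Let $\mathcal K$ be the compact set of pairs $(u,v)\ge0$ such that $u\le u(P)$ and $v\le v(P)$ for some $P$.

**Lemma 1.** *Let $u,v\ge0$ satisfy $u\le u(P)$ and $Cu+D_\circ v\le\bar D(P)$. Then some $P'$ has $u(P')=u$ and $v(P')\ge v$. Consequently $\mathcal K$ is convex.*

*Proof.* Along the segment from $P$ to the point mass at $x_\circ$, the function $\bar D$ does not decrease and $u(\cdot)$ goes continuously to $0$. Stop where it equals $u$ and apply (1). Thus $\mathcal K$ consists of the pairs that satisfy the two hypotheses for some $P$. This set is convex because $u(\cdot)$ is concave and $\bar D$ is linear. ∎

Hence $\mathcal K$ lies between the triangle $\mathcal K_0=\{(u,v)\ge0:u+v\le1\}$ and the unit square.

For a known level $A=e^{\alpha N}$ and a delay of at most $N$ with high probability, Chandar, Tchamkerten, and Tse [4] proved that the largest rate is $\max\{I(P,Q):D(PQ\|Q_\star)\ge\alpha\}$. Lemma 1 is a form of the equivalence between their two expressions for it. In our units their result gives the delay
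$$T^*(a)=\min\{t:(1,a)\in t\mathcal K\}.\tag{2}$$
Later work covers universality with respect to the channel [5], second-order terms [5], [7], and sparse sampling [6], [7]. The limits of training are studied further in [3]. These works design the codebook for a given level. To our knowledge, the tradeoff between levels has not been determined before.

Letting each receiver stop at its own time is the viewpoint of static broadcasting [8], and comparing with an informed optimum is that of competitive analysis [9].

## II. Unrestricted Schemes

Our first result shows that every codebook is matched or beaten, at all levels at once, by an i.i.d. code followed by an endless run of $x_\circ$.

**Theorem 1.** *A profile $T$ is achievable if and only if, for some $P$ with $u(P)>0$ and all $a\geq 0$,*
$$T(a)\ge T_P(a)\triangleq\max\Big\{\frac1{u(P)},\ a+\frac{1-v(P)}{u(P)}\Big\}.$$

To interpret $T_P$, consider a path from the origin with velocity $(u(P),v(P))$ until time $1/u(P)$, and velocity $(0,1)$ afterwards. It first dominates $(1,a)$ at time $T_P(a)$. By convexity of $\mathcal K$, we have $T_P\ge T^*$. Conversely, for a given $a$, Lemma 1 supplies $P$ with $u(P)=1/T^*(a)$ and $v(P)\ge a/T^*(a)$, and then $T_P(a)=T^*(a)$. So (2) is also the informed optimum under Definition 1.

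The price of not knowing the level is therefore
$$\rho(Q)=\inf_{T\text{ achievable}}\ \sup_{a\ge0}\frac{T(a)}{T^*(a)}.$$

**Corollary 1.** *We have*
$$\rho(Q)=\min_{P:\,u(P)>0}\max\Big\{\frac1{u(P)},\ \max_{P'}\Big[v(P')+u(P')\frac{1-v(P)}{u(P)}\Big]\Big\}.\tag{3}$$
*Its supremum over positive channels is $4/3$. It equals $1$ if and only if some capacity-achieving input uses only letters with $D(Q_x\|Q_\star)=D_\circ$.*

*Proof of Corollary 1.* The minimum of $T^*$ is $T^*(0)=1$. For $\beta\ge0$, (2) gives
$$\sup_a\frac{a+\beta}{T^*(a)}=\max_{(u',v')\in\mathcal K}(v'+\beta u').$$
With Theorem 1, this proves (3).

*Upper bound.* Let $v$ be maximal with $(3/4,v)\in\mathcal K$, and take $P$ realizing this point. We need $v'+\frac43u'(1-v)\le\frac43$ on $\mathcal K$.

If $u'\ge3/4$, then $v'\le v$, and the left side is at most $v+\frac43(1-v)\le\frac43$.

If $u'<3/4$, mixing $(u',v')$ with $(1,0)$ gives $v\ge v'/(4(1-u'))$. The left side is then at most
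$$v'+\frac43u'-\frac{u'v'}{3(1-u')},$$
which is affine in $v'\in[0,1]$. At $v'=0$ it is at most $1$. At $v'=1$, the bound $4/3$ is equivalent to $4u'(1-u')\le1$.

*Sharpness.* We construct two families, indexed by $b\in\{1,2\}$. The second is used in Section III. Let $\mathcal Y$ be the disjoint union of $\mathcal Y_1$ and $\mathcal Y_2$, of sizes $k^2$ and $k^b$, and let $\mathcal X=\mathcal Y\cup\{\star\}$. The noise $Q_\star$ gives mass $e^{-k}$ to each letter of $\mathcal Y_2$ and spreads the rest uniformly on $\mathcal Y_1$. For $x\ne\star$, let $Q_x=\frac12\delta_x+\frac12Q_\star$. Let $k\to\infty$, and write $w=P(\mathcal Y_2)$.

The channel is a degraded erasure channel with erasure probability $1/2$, so
$$I(P,Q)\le\tfrac12H(P)\le(1-w+bw/2)\ln k+O(1).$$
By Fano's inequality, the uniform input on $\mathcal Y_j$ has mutual information at least $\frac12\ln|\mathcal Y_j|-\ln2$. Hence $C\sim\ln k$.

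Convexity of divergence gives $\bar D(P)\le wk/2+O(\ln k)$. For $P'$ uniform on $\mathcal Y_2$, data processing on the event $\mathcal Y_2$ gives $D(P'Q\|Q_\star)\ge k/2-O(\ln k)$. Hence $D_\circ\sim k/2$ and
$$(u(P'),v(P'))\to(b/2,\,1).\tag{4}$$
For $b=1$, these estimates also give $2u(P)+v(P)\le2+o(1)$, uniformly in $P$. If $u(P)\le3/4$, the first term of (3) is at least $4/3$. Otherwise, by (4), the second is at least $2-1/(2u(P))-o(1)\ge4/3-o(1)$.

*The case $\rho=1$.* By (3), this requires a capacity-achieving $P$. For such $P$, by (1), the bracket in (3) equals
$$\frac{\bar D(P')}{D_\circ}+\Big(1-\frac{\bar D(P)}{D_\circ}\Big)u(P').$$
If $\bar D(P)=D_\circ$, this never exceeds $1$. Suppose instead that $\bar D(P)<D_\circ$. The expression equals $1$ both at $P'=P$ and at the point mass on $x_\circ$. These inputs have different output distributions, since $v(P)<1$. By strict concavity of output entropy, the expression exceeds $1$ at their midpoint. ∎

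## III. Two-Step and Training-Based Schemes

Training in the sense of [1] imposes two restrictions. The receiver decodes only from symbols that follow detection, and the information symbols do not help detection. We treat them separately.

**Definition 2 (Two-step scheme).** A scheme is *two-step* if each of its decoders has the following form.

- A synchronizer with $S$ states, $\ln S=o(n)$, starts in a fixed state and evolves as $Z_i=\psi_i(Z_{i-1},Y_i)$. Let $\sigma$ be the time it enters an absorbing alarm state. We require $\mathbb P_m(\sigma<\nu)\to0$, a probability that does not depend on $m$.
- An unrestricted second stage determines $\tau\ge\sigma$ and $\phi$ from $\sigma$ and the outputs after $\sigma$.

**Definition 3 (Training-based scheme).** A two-step scheme is *training-based* if each codebook has a set of *pilot* positions with the following properties.

- All codewords agree on the pilot positions.
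- Let $\mathbb P^\circ$ be the law obtained by replacing every other symbol by $\star$. For each level served and all $0<t<t'$,
$$\liminf\big[\mathbb P^\circ(\sigma<\nu+t'n)-\max_m\mathbb P_m(\sigma<\nu+tn)\big]\ge0 .$$

The second property says that silencing the data does not postpone the alarm. It plays the role of Condition iii of [1]. Pilots may be placed anywhere, because no finite preamble can serve all levels.

Call $(U,V):[0,\infty)\to\mathbb R^2$ a *$\mathcal K$-schedule* if it starts at the origin and its increment over every interval $[s,t]$ lies in $(t-s)\mathcal K$. Define $\mathcal K_0$-schedules in the same way.

**Theorem 2.** *A profile $T$ is achievable by a two-step scheme if and only if some $\mathcal K$-schedule has the following property. Whenever $T(a)<\infty$, there is an $s\le T(a)$ with*
$$V(s)\ge a,\qquad U(T(a))-U(s)\ge1.\tag{5}$$
*The same statement holds for training-based schemes, with $\mathcal K_0$ in place of $\mathcal K$.*

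**Corollary 2.** *When the level is known, the least delay of a two-step scheme is $1+a$, and training attains it. When it is unknown, the least value of $\sup_aT(a)/(1+a)$ is $2$ for training-based schemes, and*
$$\rho_2(Q)=\min_P\max\Big\{\frac{C}{I(P,Q)},\ \frac{D_\circ}{D(PQ\|Q_\star)}\Big\}$$
*for two-step schemes. Moreover, $\rho_2(Q)\le2$, with equality if and only if $Q_\star$ is the capacity-achieving output distribution.*

*Proof of Corollary 2.* Since $U$ and $V$ are $1$-Lipschitz, (5) forces $T(a)\ge1+a$. Velocity $(0,1)$ until time $a$, followed by velocity $(1,0)$, attains this value.

For an unknown level, the constant velocities $(1/\rho_2,1/\rho_2)\in\mathcal K$ and $(1/2,1/2)\in\mathcal K_0$ give the ratios $\rho_2$ and $2$.

For the lower bounds, suppose that (5) holds and $T\le F$, with $F$ finite and continuous. Suppose also that all velocities satisfy $\xi u+\zeta v\le1$, with $\xi,\zeta\ge0$. Define
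$$t_0=0,\qquad a_k=V(t_k),\qquad t_{k+1}=F(a_k).$$
For $a>a_k$, the time $s$ in (5) exceeds $t_k$, so $U(F(a))\ge U(t_k)+1$. Letting $a\downarrow a_k$ gives $U(t_{k+1})\ge U(t_k)+1$. Since $\xi U(t)+\zeta V(t)\le t$, we obtain
$$\xi k+\zeta a_k\le F(a_{k-1})\quad(k\ge1),\qquad a_0=0,\quad a_k\ge0.\tag{6}$$

For $\mathcal K_0$, take $\xi=\zeta=1$. For $\mathcal K$, separating it from the quadrant $(1/\rho_2,\infty)^2$ gives coefficients with $\xi+\zeta=\rho_2$. In both cases $\xi,\zeta\le1$.

Let $F(a)=c(1+a)$. Necessarily $c\ge1$. Suppose that $\varepsilon=\xi+\zeta-c>0$, so that $\zeta>0$. With $b_k=k-a_k$, (6) reads $\zeta b_k\ge\varepsilon k+cb_{k-1}$. By induction, $b_k\ge\varepsilon k^2/2$. This contradicts $b_k\le k$, so $c\ge\xi+\zeta$.

Finally, let $P^*$ achieve capacity. Mixing $(1,v(P^*))$ with $(0,1)$ gives $\rho_2\le2-v(P^*)$. If $v(P^*)=0$, the capacity conditions $D(Q_x\|P^*Q)\le C$ give $D_\circ=C$. Then $\mathcal K=\mathcal K_0$ by (1), and $\rho_2=2$. ∎

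We can also compare training with the benchmark $T^*$ of Corollary 1. Let $\varphi=(1+\sqrt5)/2$.

**Corollary 3.** *On every positive channel, some training-based scheme achieves a profile $T\le\varphi^2T^*$. No constant smaller than $\varphi^2=(3+\sqrt5)/2$ works for all such channels.*

*Proof of Corollary 3.* Send pilots for time $\varphi$. Then alternate data for time $1$ and pilots for time $1/\varphi$. Put $a_k^*=1+k/\varphi$, so that
$$k+a_k^*=\varphi^2a_{k-1}^*.$$
The $k$th data segment is preceded by pilots of total duration $a_k^*$, and it ends at time $k+a_k^*$. A receiver uses the first $k\ge1$ with $a\le a_k^*$. Its delay is at most $\varphi^2\max\{1,a\}\le\varphi^2T^*(a)$.

For sharpness, take the channels (4) with $b=2$. They satisfy $T^*(a)\le(1+o(1))\max\{1,a\}$ uniformly in $a$. It therefore suffices to exclude $F(a)=c\max\{1,a\}$ with $\varepsilon=\varphi^2-c>0$.

Put $b_k=a_k^*-\max\{1,a_k\}$. Then $b_0=0$, and (6) with $\xi=\zeta=1$ gives
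$$k/\varphi\ \ge\ b_k\ \ge\ \min\{\varphi^2b_{k-1}+\varepsilon,\ k/\varphi\}.$$
The sequence grows geometrically until $b_k=k/\varphi$ for some $k\geq1$. Equality then persists, because $\varphi^2k\ge k+1$. Thus $a_k\le1$ for all large $k$, and (6) gives $k+1\le c$, a contradiction. ∎

### Proof of the Direct Parts of Theorems 1 and 2

We are given a schedule and, for each level served, times $s_0,s\le t=T(a)$ such that
$$V(s)\ge a,\qquad U(t)-U(s_0)\ge1.$$
For Theorem 2, $s_0=s$. For Theorem 1, we use the path described after its statement, with $s_0=0$ and $s=t$. Set
$$n'=n+n^{7/8},\qquad \ell=\lceil n^{3/4}\rceil,\qquad g=\lceil\sqrt n\rceil,\qquad L=\lceil n^2\rceil .$$

*Codebook.* Cut the positions $1,\dots,L$ into blocks of length $\ell$. To all positions $p$ of block $j$, assign one distribution $P_p$ such that $(u(P_p),v(P_p))$ dominates the mean velocity of the schedule on $[(j-1)\ell/n',j\ell/n']$. Draw $2M$ codewords with independent letters $c_p(m)\sim P_p$. After position $L$, every letter is $x_\circ$. The use of a common suffix to control expected delay is borrowed from [3].

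Let $\imath_p(x,y)=\ln\frac{Q(y|x)}{P_pQ(y)}$. Let $\lambda_p(y)$ and $\lambda_\circ(y)$ be $\ln\frac{P_pQ(y)}{Q_\star(y)}$ and $\ln\frac{Q(y|x_\circ)}{Q_\star(y)}$, rounded down to multiples of $1/n$. All these functions are uniformly bounded.

Write $\tilde Y_p=Y_{\nu+p-1}$, extended by i.i.d. noise to all $p\le0$. When $m$ is sent, consider the following events, in which $0\le p_0<p_1\le L$.

1. For some $w\le L-g$ and $0\le d<g$, the sum $\sum_{p=1}^w\lambda_p(\tilde Y_{p+d})$ is more than $w^{1/2}n^{1/4}$ below its ensemble mean.
2. For some $p_0,p_1$, the sum $\sum_{p_0<p\le p_1}\imath_p(c_p(m),\tilde Y_p)$ is more than $p_1^{1/2}n^{1/4}$ below its ensemble mean.
3. For some $m'\ne m$, some $p_0,p_1$, and some $|d|\le L$, we have $\sum_{p_0<p\le p_1}\imath_p(c_p(m'),\tilde Y_{p+d})\ge\ln M+\sqrt n$.

Hoeffding's inequality applies to the first two events. Markov's inequality applies to the third, since the exponential of that sum has mean $1$ given the outputs. By the union bound, the total ensemble probability is $e^{-\Omega(\sqrt n)}$. Fix a codebook that meets this average and keep its better half. The bound now holds for each of $M$ messages, and the codebook does not depend on $a$.

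*Synchronizer.* If $a=0$, take $\sigma=1$. Otherwise let $w=\lceil sn'\rceil$. Every $g$ steps, open a window of length $w$ and accumulate $\lambda_1,\dots,\lambda_w$ on its successive outputs. Also cut time into slots of length $L$, and accumulate $\lambda_\circ$ on each slot. Raise the alarm when a completed sum is at least $\ln A+\sqrt n$.

At most $O(\sqrt n)$ sums are open at once, each with polynomially many values. Hence $\ln S=O(\sqrt n\ln n)$. Under noise the exponential of each sum has mean at most $1$, so $\mathbb P_m(\sigma<\nu)\le2e^{-\sqrt n}$.

Some window starts at time $\nu+d$ with $0\le d<g$. This shift affects the means of only $O(gw/\ell)=O(n^{3/4})$ terms. The ensemble mean of the window's sum is therefore at least
$$D_\circ n'V(s)-O(n^{3/4})\ \ge\ \ln A+aD_\circ n^{7/8}-O(n^{3/4}).$$
Outside event 1, the alarm occurs by position $w+g$.

*Second stage.* Put $p_0=\lceil s_0n'\rceil+g$ and $p_1=\lceil tn'\rceil+g$. Say that $m'$ *matches* at time $i$ if
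$$\sum_{p_0<p\le p_1}\imath_p(c_p(m'),Y_{i-p_1+p})\ge\ln M+\sqrt n .$$
Only available outputs may be used. For Theorem 2 these are the outputs after $\sigma$. Stop at the first match in $[\sigma,\sigma+p_1]$ and declare a matching message. If there is none, stop at $\sigma+p_1$.

For the true message at position $p_1$, the sum has ensemble mean at least $\ln M+Cn^{7/8}-O(n^{3/4})$. Suppose that $\sigma\ge\nu$ and that none of the three events occurs. Then the alarm comes by position $p_0$ in Theorem 2, and by position $p_1$ in Theorem 1. So the true match is available, and the decoder stops correctly by position $p_1=(t+o(1))n$.

It remains to bound the delay on the exceptional event. Each slot inside the run of $x_\circ$ reaches the threshold with probability at least $1/2$, independently of the others. Hence $(\tau-\nu)^+$ has second moment $O(L^2)$. By Cauchy–Schwarz, the exceptional event contributes $O(L)e^{-\Omega(\sqrt n)}$ to the expected delay.

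*Training.* Now let the schedule be a $\mathcal K_0$-schedule. In a block of mean velocity $(u,v)$, make the first $\lceil v\ell\rceil$ letters pilots $x_\circ$. Draw the other letters from $P^*$, and set $\lambda_p=0$ at their positions. Make the whole first block pilots. The estimates above change by $O(n^{3/4})$.

For $a>0$, allow a window to raise the alarm only if, in addition, $\lambda_\circ$ has nonnegative sum on its first $\ell$ outputs. The window starting at $\nu+d$ fails this test with probability $e^{-\Omega(\ell)}$. A window whose first $\ell$ outputs are noise passes it with probability $e^{-\Omega(\ell)}$, and only $O(n)$ such windows overlap the transmission. A slot ending within $O(n)$ of $\nu$ has mean sum $-\Omega(L)$, so it raises the alarm with vanishing probability.

Thus $(\sigma-\nu)/n\to s$ in probability, uniformly in $m$. The same holds under $\mathbb P^\circ$, because silencing the data changes the mean sum of the window at $\nu+d$ by only $O(n^{3/4})$. This verifies Definition 3, which is immediate for $a=0$. ∎

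### Proof of the Converse Part of Theorem 1

We use two standard facts. First, for $t>T(a)$, Markov's inequality gives
$$\liminf\ \min_m\mathbb P_m(\phi=m,\ \tau<\nu+tn)>0.\tag{7}$$
Second, let $m$ be uniform on a set $\mathcal M$, let $Y\sim W_m$, and let $\mathcal L(Y)$ be a list of at most $K$ messages. For any distribution $\bar W$, summing over $m$ and $y$ gives
$$\Pr\big(m\in\mathcal L(Y),\ W_m(Y)\le e^\theta\bar W(Y)\big)\le Ke^\theta/|\mathcal M|.\tag{8}$$

We may assume that $t_*=\inf_aT(a)$ is finite. Fix $t_0>t_*$. Let $\mathcal M$ be a largest set of messages whose first $\lceil t_0n\rceil$ letters have a common type. Then $\ln|\mathcal M|=Cn-o(n)$. Pass to a subsequence on which this type converges to some $P$, and draw the message uniformly from $\mathcal M$.

Choose a level with $T(a)<t_0$. On these letters, the log-likelihood ratio against i.i.d. $PQ$ has mean $t_0nI(P,Q)+o(n)$ and variance $O(n)$. Apply (8) with $K=1$, conditionally on $\nu$ and the earlier outputs. By (7),
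$$t_0u(P)\ge1 .$$

Now take any level and any $t>\max\{T(a),t_0\}$, and put $N=\lceil tn\rceil$. With probability tending to $1$, the log-likelihood ratio of the first $N$ letters against noise is at most
$$\theta=n\big[t_0\bar D(P)+(t-t_0)D_\circ\big]+o(n).$$
A correct decision before $\nu$ has probability at most $1/|\mathcal M|$. By a change of measure, the probability of a correct decision before $\nu+N$ is therefore at most
$$o(1)+\frac{e^\theta}{A|\mathcal M|}\sum_{k=1}^A\sum_{m\in\mathcal M}\mathbb P_\star(\phi=m,\ k\le\tau<k+N)\ \le\ o(1)+\frac{Ne^\theta}{A|\mathcal M|}.$$
With (7), this yields $t_0\bar D(P)+(t-t_0)D_\circ\ge C+aD_\circ$.

The distribution $P$ does not depend on $a$. Let $t_0\downarrow t_*$ along a sequence on which $P$ converges. The limit satisfies $t_*u(P)\ge1$ and, for all $a$,
$$t_*\bar D(P)+(T(a)-t_*)D_\circ\ge C+aD_\circ .$$
Lemma 1 gives $P'$ with $u(P')=1/t_*$ and $\bar D(P')\ge\bar D(P)$. By (1), $T(a)\ge a+t_*(1-v(P'))$. Since also $T(a)\ge t_*$, we have $T\ge T_{P'}$. ∎

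### Proof of the Converse Part of Theorem 2

A codeword that serves late receivers must convey the message many times. A receiver with unlimited memory could use this redundancy as evidence against noise. The main step below shows that a synchronizer with $e^{o(n)}$ states cannot.

*Step 1: extracting a schedule.* Fix an integer $J$, put $h=J^{-1/2}$, and consider the first $J$ blocks of length $\ell=\lceil hn\rceil$. Let $W_{j,m}$ be the output law of block $j$ given $m$, and let $\bar W_j=\frac1M\sum_mW_{j,m}$.

Group the messages by the types $P_j$ of their blocks and by the integers $I_j=\lfloor D(W_{j,m}\|\bar W_j)\rfloor=O(n)$. The largest group $\mathcal M$ has $|\mathcal M|\ge M/\mathrm{poly}(n)$. Draw the message uniformly from $\mathcal M$, and put $E_j=\ell\bar D(P_j)-I_j$.

Because $Q$ is positive, changing one letter of $y$ changes $\ln\bar W_j(y)$ by a bounded amount, an observation used in [10]. The same is true of the product laws below. By McDiarmid's inequality, with probability tending to $1$ the output $y$ of every block satisfies
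$$\ln\frac{W_{j,m}(y)}{\bar W_j(y)}\approx I_j,\qquad \ln\frac{\bar W_j(y)}{Q_\star^\ell(y)}\approx E_j,\qquad \ln\frac{W_{j,m}(y)}{(P_jQ)^\ell(y)}\approx\ell I(P_j,Q),\tag{9}$$
where $\approx$ means equality up to $n^{2/3}$.

In particular, the set of $y$ with
$$\ln\frac{(P_jQ)^\ell(y)}{\bar W_j(y)}\ge I_j-\ell I(P_j,Q)-2n^{2/3}$$
has $\bar W_j$-probability at least $|\mathcal M|/(2M)$. Its $(P_jQ)^\ell$-probability is at most $1$, so $I_j\le\ell I(P_j,Q)+o(n)$.

Pass to a subsequence on which all the $P_j$ and all the pairs $\big(I_j/(C\ell),E_j/(D_\circ\ell)\big)$ converge. By (1) and Lemma 1, the limit pairs lie in $\mathcal K$. Use them as velocities on the intervals $[(j-1)h,jh]$, with velocity zero after time $Jh$. This defines a $\mathcal K$-schedule $(U_J,V_J)$ that does not depend on $a$.

Fix a level with $q\triangleq\lfloor T(a)/h\rfloor+1<J$. By (7) and Definition 2, along a further subsequence there are $r\le q$ and $\delta>0$ such that the following event $\mathcal G$ has probability at least $\delta$: the relations (9) hold, the alarm falls in block $r$, and the message is correctly decoded by the end of block $q$.

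*Step 2: information after the alarm.* Condition on $\nu$. For each of the $\ell$ possible alarm times in block $r$, run the second stage until the end of block $q$. This produces a list of at most $\ell$ messages, determined by blocks $r,\dots,q$ alone. On $\mathcal G$ the list contains $m$. Applying (8) with $\bar W=\prod_{j=r}^q\bar W_j$ gives $\sum_{j=r}^qI_j\ge Cn-o(n)$. Therefore
$$U_J(qh)-U_J((r-1)h)\ge1.\tag{10}$$

*Step 3: evidence before the alarm.* Fixing the states at block boundaries splits the alarm event into product sets. This is the rectangle method of communication complexity [11].

Take a start time $k$ and states $z=(z_0,\dots,z_r)$, where $z_r$ is the alarm state and $z_0$ is not. Let $\mathcal B_j(k,z)$ be the set of outputs $y$ of block $j$ that drive the synchronizer from $z_{j-1}$ to $z_j$ and satisfy
$$\bar W_j(y)\le e^{E_j+n^{2/3}}Q_\star^\ell(y).$$
Let $\pi(k,z)$ be the probability, given $\nu=k$, that every block $j\le r$ lies in $\mathcal B_j(k,z)$. Put $\omega(k,z)=\frac1A\mathbb P_\star(Z_{k-1}=z_0)$. Given $\nu=k$, the state $Z_{k-1}$ is independent of these blocks. Hence
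$$\sum_{k,z}\omega\pi\ge\delta,\qquad \sum_{k,z}\omega\le S^r .$$
By Jensen's inequality, $\sum\omega\pi^r\ge\delta^rS^{-r(r-1)}=e^{-o(n)}$.

Each block separately lies in its set with probability at least $\pi$. So $\bar W_j(\mathcal B_j)\ge\pi|\mathcal M|/M$, and therefore
$$Q_\star^\ell(\mathcal B_j)\ge\pi e^{-E_j-o(n)},$$
uniformly in $k$ and $z$. Under noise the blocks are independent, and different $z$ describe disjoint events. It follows that
$$\frac{r\ell}{A}\ \ge\ \frac1A\sum_{k=1}^A\mathbb P_\star(k\le\sigma<k+r\ell)\ \ge\ \sum_{k,z}\omega\prod_{j\le r}Q_\star^\ell(\mathcal B_j)\ \ge\ e^{-\sum_{j\le r}E_j-o(n)} .$$
Thus
$$V_J(rh)\ge a.\tag{11}$$

*Step 4: the limit.* Let $J\to\infty$. By the Arzelà–Ascoli theorem, a subsequence of $(U_J,V_J)$ converges locally uniformly to a $\mathcal K$-schedule. For each level with $T(a)<\infty$, we have $q<J$ eventually and $qh\to T(a)$. Take for $s$ a limit point of $rh$. Then (10) and (11) give (5).

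*Training-based schemes.* Let $\eta_j$ be the limiting fraction of pilots in block $j$, along a subsequence. Use instead the velocities $(1-\eta_j,\eta_j)\in\mathcal K_0$.

In Step 2, take for $\bar W$ the product law that equals the true output law at pilot positions and $P^*Q$ elsewhere. Since $D(Q_x\|P^*Q)\le C$, the log-likelihood ratio has mean at most $C$ times the number of data positions. Its variance is $O(n)$. This gives (10).

Next, Definitions 2 and 3 give
$$\mathbb P^\circ\big(\nu\le\sigma<\nu+(r+1)\ell\big)\ge\delta-o(1).$$
With probability tending to $1$ under $\mathbb P^\circ$, the log-likelihood ratio of these $r+1$ blocks against noise is at most $\theta=D_\circ\ell\sum_{j\le r+1}\eta_j+o(n)$. The change of measure used for Theorem 1 then gives
$$\delta-o(1)\le(r+1)\ell e^\theta/A .$$
Hence $V_J((r+1)h)\ge a$, and Step 4 applies with $\mathcal K_0$ in place of $\mathcal K$. ∎

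## Concluding Remarks

On positive channels, a receiver that remembers almost nothing while idle is best served by a preamble, provided the transmitter knows how long to make it. Without that knowledge, symbols that carry both information and evidence again do better. The only exception is the one already met in [1], where the noise has the capacity-achieving output distribution.

Our codewords are not limited in length, so these results do not determine the fixed-length capacity function $\alpha(R,Q)$ of [1]. We also leave open channels with zero transitions, delay averaged over messages, and synchronizers whose memory is a fixed fraction of the message size.
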